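# Steadying Poisoned Federated Learning via Movement-Aware Aggregation: Exact Limits on the Rate of Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust aggregation limits how far poisoned reports can pull a federated learner, but it does not stop them from shaking it forever. The SecApp defense for autonomous driving anchors each aggregate at the previous one, with a factor meant to control the rate of change. We ask how well any defense can control that rate. Specifically, can an accurate aggregate move at most a constant times as much as the benign reports do? With $f$ attackers among $K$ agents, we prove that it can if and only if $K>3f$. The optimal amplification is $(K-f)/(K-3f)$, and the optimal robustness coefficient is $2f/(K-3f)$. One polynomial-time rule attains the second constant and comes arbitrarily close to the first, in every dimension, for path length or squared variation. For path length, remembering the previous aggregate suffices. For squared variation, one attacker defeats every rule that does not remember who sent each report. We also obtain federated Q-iteration whose iterates converge under every attack.

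## I. Introduction

In federated reinforcement learning (FRL), a server repeatedly merges gradients, models or value estimates from many agents. Some agents may be malicious, so averaging is replaced by a robust rule [1], [2]. Such rules are judged by their distance from the benign mean in each round [3], [4].

A controller that is updated continually also pays for change. New outputs must be broadcast and validated, and abrupt changes disturb the vehicle. Zhang et al. [1] build a notion of change into their defense, SecApp. It accepts reports in a ball around the previous aggregate, and they interpret its scaling factor $\lambda$ as a limit on how quickly updates may vary. They do not analyze that variation. This suggests our question: *how much movement can attackers force on an accurate aggregate, compared with the movement of the benign agents alone?*

**Main Contribution:** We call this ratio the *gain* of a defense and determine its optimal value. Our rule, SteadyAgg, discounts the agents that have moved most and then trims the remaining reports. It needs no noise bound or distance threshold.

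**Theory Achievement:** Accuracy in each round is possible with any benign majority. Accuracy with finite gain requires fewer than one third attackers. Below that threshold, the two optimal constants do not conflict. The lower bounds allow unlimited memory, computation and randomness.

**Evaluation Remarks:** The study is theoretical. We evaluate the constants at the fleet size used in [1].

In summary:

- We find the exact threshold, robustness coefficient and gain (Theorem 1).
- We show that agent identities are indispensable for squared variation (Theorem 2).
- For path length, we give an anchored rule that also handles sampling noise and spectral accuracy (Theorem 3), and we quantify the value of knowing the noise scale (Theorem 4).
- We show that accurate federated Q-iteration can be made to converge exactly when $K>3f$ (Theorem 5).

**Notations:** The norm $\|\cdot\|$ is Euclidean, and $1\le f<K$. We put $\alpha=f/K$, $n=K-f$ and $m=K-3f$. When $m>0$,
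$$\kappa^*=\frac{2f}{K-3f},\qquad \Gamma^*=\frac{K-f}{K-3f},\qquad \Lambda=\ln\binom Kf .$$

## II. Motivation and Observation

***Observation 1. One attacker can shake any memoryless rule forever.*** Suppose a rule returns the common report whenever all reports agree. Change the reports from $0$ to $v\ne0$, one agent at a time. Some single change alters the output. If that agent is malicious, it can toggle between $0$ and $v$ while all others stay fixed. This applies to the median, the trimmed mean and Krum.

***Observation 2. Anchoring can amplify the attack.*** SecApp keeps the reports that are near a majority and selects the one closest to their mean, $\mu_t^{\mathcal S}$. It then averages all reports $x$ with
$$\|x-\mu_{t-1}\|\le\lambda\|\mu_t^{\mathcal S}-\mu_{t-1}\| .$$
Let $\alpha<1/2$ and $\lambda\ge1$. Suppose every benign agent reports $g$, and write $\mu_{t-1}=g+e$. The attackers report $g+(1+\lambda)e$. The selected center is $g$, every report is accepted, and
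$$\mu_t-g=\alpha(1+\lambda)e .$$
At the defaults of [1], $\alpha=0.2$ and $\lambda=10$, any nonzero error grows by a factor $2.2$ per round. This does not contradict the theorem of [1], whose condition on $\lambda$ depends on the reports and fails under this attack.

***Observation 3. The server must agree with its own past.*** Take three agents. One always reports $0$, one always reports $1$, and the third alternates. In each round, the two that agree might be the benign ones. A rule that respects benign unanimity must therefore follow the alternating agent, which may be the attacker.

## III. Problem Statement and System Architecture

**Threat model:** In round $t$, agent $k$ sends $x_t^k\in\mathbb R^d$, and the server outputs $\mu_t$ using the reports received so far. An unknown fixed set $\mathcal H$ of $n$ agents is benign. Benign reports are arbitrary sequences, so they may depend on earlier outputs and come from different digital twins. If there are fewer than $f$ attackers, the guarantees hold for every set of $n$ benign agents.

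**Attacker's knowledge:** The attackers collude and know the rule and all reports.

**Defender's knowledge and goal:** The server knows $K$ and $f$. Define
$$\bar x_t=\frac1n\sum_{k\in\mathcal H}x_t^k,\qquad \sigma_t^2=\frac1n\sum_{k\in\mathcal H}\|x_t^k-\bar x_t\|^2,\qquad \bar\sigma_T=\max_{t\le T}\sigma_t .$$
A rule is **$\kappa$-accurate** if, in every execution and round,
$$\|\mu_t-\bar x_t\|^2\le\kappa\sigma_t^2. \tag{1}$$
This is the standard $(f,\kappa)$-robustness of [3]. A rule is *accurate* if (1) holds for some finite $\kappa$.

For $p\ge1$, the variations of the output and of the average benign agent are
$$M_T=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|^p,\qquad V_T=\frac1n\sum_{k\in\mathcal H}\sum_{t=2}^T\|x_t^k-x_{t-1}^k\|^p .$$
The case $p=1$ is path length, and $p=2$ is squared variation. A rule has **gain $\Gamma$** if there is a constant $C$ such that, in every execution and for every $T$,
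$$M_T\le\Gamma V_T+C\bar\sigma_T^{\,p}. \tag{2}$$
The attackers' movement does not appear on the right. An oracle that averages the benign reports has gain $1$.

A rule is **anonymous** if its outputs depend only on the sequence of multisets of reports. SecApp is anonymous up to tie-breaking.

It suffices to consider deterministic rules. If a randomized rule satisfies (1) and (2) in expectation on each fixed input sequence, its expected output satisfies them by Jensen's inequality.

## IV. SteadyAgg Solution

Assume $K>3f$. For a set $P$ of $n$ agents, let $z_t(P)$ be their coordinatewise trimmed mean: delete the $f$ smallest and $f$ largest values, and average the remaining $m$. The attackers' reports do not enter $z_t(\mathcal H)$, so this is the path the server would like to follow.

The server can enclose that path without knowing $\mathcal H$. In coordinate $j$, sort all $K$ reports as $x_{(1)}\le\dots\le x_{(K)}$. For a window length $1\le m'\le m$, set
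$$a_j=\frac1{m'}\sum_{i=f+1}^{f+m'}x_{(i)},\qquad b_j=\frac1{m'}\sum_{i=n-m'+1}^{n}x_{(i)} .$$
Let $\mathcal B_t=\prod_j[a_j,b_j]$, with diagonal $D_t=\|b-a\|$. We use $m'=m$ unless stated otherwise.

**Algorithm 1: SteadyAgg** (parameters $p\in[1,2]$ and $\eta\in(0,1]$). In round $t$:

1. Compute each agent's movement score $u_t^k=\frac1m\sum_{s=2}^t\|x_s^k-x_{s-1}^k\|^p$. Write $L_t(P)=\sum_{k\in P}u_t^k$.
2. Set $R_t=\max_{s\le t}D_s$ and $\tau_t=(2R_t/\eta)^p$.
3. Output
$$\mu_t=\frac{\sum_{|P|=n}e^{-L_t(P)/\tau_t}\,z_t(P)}{\sum_{|P|=n}e^{-L_t(P)/\tau_t}} .$$
If $R_t=0$, all $z_t(P)$ coincide, and their common value is the output.

The second rule uses the same ingredients as SecApp: an anchor, a center and a scaling factor. Here the radius comes from the reports, so an error in the anchor cannot enlarge it.

**Algorithm 2: Anchored variant** (parameter $\lambda>2$). Given centers $c_t$ and radii $r_t$, set $\mu_1=c_1$ and
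$$\mu_t=\begin{cases}\mu_{t-1}&\text{if }\|c_t-\mu_{t-1}\|\le\lambda r_t,\\ c_t&\text{otherwise.}\end{cases}$$
By default, $c_t$ is the center of $\mathcal B_t$ and $r_t=D_t/2$.

**Remark:** The sum in Algorithm 1 has $\binom Kf$ terms. Section VII evaluates it exactly in polynomial time.

## V. Theoretical Analysis of Robustness Guarantees

**Theorem 1 (Optimal accuracy and gain).** *Let $d\ge1$ and $p\in[1,2]$.*

*(a) If $K\le3f$, no accurate rule has finite gain.*

*(b) If $K>3f$, every $\kappa$-accurate rule with finite gain $\Gamma$ has $\kappa\ge\kappa^*$ and $\Gamma\ge\Gamma^*$.*

*(c) If $K>3f$, SteadyAgg is $\kappa^*$-accurate and satisfies*
$$M_T^{1/p}\le(1+\eta)(\Gamma^*V_T)^{1/p}+\frac{12\Lambda\sqrt{\kappa^*}}{\eta}\,\bar\sigma_T . \tag{3}$$
*Hence accuracy $\kappa^*$ is attainable together with any gain $\Gamma>\Gamma^*$.*

*Proof sketch.* Every point of $\mathcal B_t$ is $\kappa^*$-accurate, and every $z_t(P)$ lies in that box. The path $z_t(\mathcal H)$ has variation at most $\Gamma^*V_T$. A soft-minimum potential pays both for the movement of the trimmed means and for shifting weight between them. The lower bounds use periodic scalar reports. Appendix A gives the full proof.

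**Theorem 2 (Identities are necessary).** *Let $p>1$, with any $K>f\ge1$. Suppose an anonymous rule outputs a point within a fixed distance $B$ of $v$ whenever all $K$ reports equal $v$. Then it has no finite gain.*

*Proof sketch.* Agents advance one at a time, each much faster than the one before. The output must advance during some agent's turn. If that agent is the attacker, the benign agents have paid only for much slower movements. Anonymity lets this be repeated indefinitely. See Appendix B.

*Remark.* This attack keeps all reports within distance $1$ of one another, so a known noise bound does not help. For squared variation, remembering identities raises the tolerable fraction of attackers from zero to one third.

For path length, one stored vector is enough. Let $\Sigma_t$ be the empirical covariance of the benign reports, and let $W_1$ denote the Wasserstein distance.

**Theorem 3 (Anchored aggregation).** *Let $p=1$ and $K>3f$.*

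*(a) With the default centers and radii, Algorithm 2 is anonymous and $(1+\lambda)^2\kappa^*$-accurate, and*
$$M_T\le\frac{\lambda}{\lambda-2}\big(\Gamma^*V_T+\sqrt{\kappa^*}\,\sigma_1\big). \tag{4}$$

*(b) Another choice of centers and radii gives (4) together with the spectral bound*
$$\|\mu_t-\bar x_t\|^2\le(2+\lambda)^2\kappa^*\|\Sigma_t\|_{\rm op}.$$

*(c) Suppose that, given the past, the benign reports in round $t$ are i.i.d. from a law $F_t$ with finite mean. For $\delta\in(0,1)$, let $q=\lceil\sqrt{(n/2)\ln(2dT/\delta)}\rceil$, and assume $m'=m-2q\ge1$. Put $\kappa'=(n-m')/m'$. With window $m'$, Algorithm 2 is $(1+\lambda)^2\kappa'$-accurate, and with probability at least $1-\delta$,*
$$M_T\le\frac{\lambda}{\lambda-2}\Big(\frac n{m'}\sum_{t=2}^TW_1(F_{t-1},F_t)+\sqrt{\kappa'}\,\sigma_1\Big).$$

*Remark.* Part (c) covers sampled policy gradients. Fresh sampling makes $V_T$ grow linearly, but this bound charges only for changes in the distribution.

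Requirement (1) uses the current benign spread. The next result shows what is gained by weakening it.

**Theorem 4 (Knowledge of the scale).** *Let $p=1$ and $K>2f$.*

*(a) Suppose a bound $\sigma_t\le\sigma$ is known, and $\sigma$ replaces $\sigma_t$ and $\bar\sigma_T$ in (1) and (2). The infimum of the gains of accurate rules is $1$.*

*(b) Suppose no bound is known, and $\bar\sigma_t$ replaces $\sigma_t$ in (1). The infimum is $(K-f)/(K-2f)$.*

Thus the optimal gain is $(K-f)/(K-if)$, with $i=1$ for a known scale, $i=2$ for an unknown peak scale, and $i=3$ for the current scale. Theorems 3 and 4 are proved in Appendix C.

Finally, we let the reports respond to the output. In federated Q-iteration, benign agent $k$ reports $x_t^k=\mathcal T_k\mu_{t-1}$. Its Bellman operator $\mathcal T_k$ is a $\gamma$-contraction in $\|\cdot\|_\infty$, with $\gamma<1$. Let $\bar Q$ be the fixed point of $\bar{\mathcal T}=\frac1n\sum_{k\in\mathcal H}\mathcal T_k$.

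**Theorem 5 (Convergence under every attack).** *Let $K>3f$, and let $\mu_t$ be the projection of $\mu_{t-1}$ onto $\mathcal B_t$. This rule is $\kappa^*$-accurate. From any $\mu_0$ and under every attack, $\mu_t$ converges to a limit with*
$$\|\mu_\infty-\bar Q\|_\infty\le\frac{\sqrt{\kappa^*}}{1-\gamma}\max_j s_j ,$$
*where $s_j$ is the standard deviation of $(\mathcal T_k\mu_\infty)_j$ over $k\in\mathcal H$. If $K\le3f$, no accurate rule converges for all contractions and attacks.*

The proof is in Appendix D.

*Remark.* The usual policy-gradient guarantee is retained. Let the return $\mathcal L$ be $L_\ell$-smooth with initial optimality gap $\Delta$. Let benign agents independently average $\xi$ independent unbiased gradient samples of variance at most $\sigma^2$. The step $w_{t+1}=w_t+\mu_t/L_\ell$ increases $\mathcal L$ by at least $(\|\nabla\mathcal L(w_t)\|^2-\|\mu_t-\nabla\mathcal L(w_t)\|^2)/(2L_\ell)$. Summing and using (1), SteadyAgg gives
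$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(w_t)\|^2\le\frac{2L_\ell\Delta}{T}+2\Big(\kappa^*+\frac1n\Big)\frac{\sigma^2}{\xi}.$$

## VI. Performance Evaluation

The table evaluates the formulas for the ten-agent fleet of [1].

| Attackers $f$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| SecApp error growth per round ($\lambda=10$) | 1.1 | 2.2 | 3.3 | 4.4 |
| Optimal coefficient $\kappa^*$ | 2/7 | 1 | 6 | none |
| Optimal gain $\Gamma^*$ | 9/7 | 2 | 7 | $\infty$ |
| Optimal gain at peak scale ($p=1$) | 9/8 | 4/3 | 7/4 | 3 |

With the default two attackers, an accurate server can be forced to vary twice as much as the average benign vehicle. SteadyAgg holds the attackers arbitrarily close to that factor.

## VII. Computational Efficiency

To evaluate Algorithm 1, put $v_k=e^{u_t^k/\tau_t}$. The weight of $P$ is proportional to $\prod_{k\notin P}v_k$.

Fix a coordinate and relabel the agents in sorted order. Suppose $i\in P$ and exactly $r$ omitted agents precede $i$. Then $i$ survives trimming if and only if $f<i-r\le K-2f$. Writing $E_r$ for the elementary symmetric polynomial of degree $r$, the coefficient of $x_{(i)}$ in the output is
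$$\frac{1}{m\,E_f(v_1,\dots,v_K)}\sum_{\substack{0\le r\le f\\ f<i-r\le K-2f}}E_r(v_1,\dots,v_{i-1})\,E_{f-r}(v_{i+1},\dots,v_K).$$
The prefix and suffix tables take $O(Kf)$ operations. A round therefore costs $O(dK(f+\log K))$ real-arithmetic operations, within the $O(dK^2)$ cost of SecApp's pairwise distances. The default Algorithm 2 costs $O(dK)$ using linear-time selection.

## VIII. Related Works

**Stability of Consensus.** The closest earlier work is long-lived consensus, studied by Dolev and Rajsbaum [7] and by Davidovitch, Dolev and Rajsbaum [8]. They count changes of a discrete fault-tolerant decision, with and without memory, along paths on which each input changes at most once. The idea of keeping a decision while it remains valid is theirs. We treat vectors, let attackers change their reports without limit, and charge only benign movement. Theorem 1(a) adapts the classical three-group argument [12].

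**Byzantine-robust Aggregation Rules.** Trimming is classical [13], [14]. Robustness coefficients are studied in [3], [5], and the one-round lower bound $f/(K-2f)$ is from [3]. Geometric validity conditions, including boxes, are compared in [6]. These works do not bound movement across rounds.

History improves statistical accuracy in [4], [16], and [4] proves a noise-driven error floor for permutation-invariant methods. Theorem 2 concerns movement and needs no noise. Attacks that exploit a historical center appear in [17], [18]. The center used in Theorem 3(b) is the SMEA rule of [15].

**Online Algorithms with Movement Costs.** Combining strategies by exponential weights under switching costs is due to Blum and Burch [9]. Telescoping a soft minimum with changing temperature is standard [10]. We use both ideas.

One could instead treat the accurate outputs as convex bodies to be chased. The general problem has competitive ratio between $\sqrt d$ and $d$ [11], and no constant ratio for squared costs [20]. Our gain is independent of the dimension for both costs.

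## IX. Conclusion

An accurate aggregate can be kept steady exactly when fewer than one third of the agents are malicious. The best robustness coefficient is then $2f/(K-3f)$, and the infimum of the gain is $(K-f)/(K-3f)$. The previous aggregate is enough memory to control path length. Controlling squared variation requires remembering which agents moved.

## Appendix A. Proof of Theorem 1

**Lemma 1 (Subset means).** *Let $I\subseteq S$ be nonempty index sets of real numbers, with means $\bar y_I$ and $\bar y_S$. Let $s^2$ be the variance over $S$. Then*
$$(\bar y_I-\bar y_S)^2\le\frac{|S|-|I|}{|I|}\,s^2 .$$

*Proof.* Put $\beta=|I|/|S|$. The indicator of $I$ has variance $\beta(1-\beta)$, and its covariance with $y$ is $\beta(\bar y_I-\bar y_S)$. Apply Cauchy–Schwarz. ∎

**Lemma 2 (The box).** *Let $|P|=n$.*

*(i) With window $m'$, coordinate $j$ of any point of $\mathcal B_t$ is within $\sqrt{(n-m')/m'}$ standard deviations of the mean of that coordinate over $P$.*

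*(ii) With window $m$, we have $z_t(P)\in\mathcal B_t$.*

*(iii) For $p\in[1,2]$,*
$$\|z_t(P)-z_{t-1}(P)\|^p\le\ell_t(P):=L_t(P)-L_{t-1}(P).$$

*Proof.* In one coordinate, the order statistics $y_{(i)}$ of $P$ satisfy
$$x_{(i)}\le y_{(i)}\le x_{(i+f)}. \tag{5}$$
Hence $a_j$ is at least the mean of the $m'$ smallest values in $P$, and $b_j$ is at most the mean of the $m'$ largest. Lemma 1 gives (i). Averaging (5) over $f<i\le f+m$ gives (ii).

For (iii), write $\Delta^k=x_t^k-x_{t-1}^k$ and interpolate the reports linearly. Coordinate $j$ of the trimmed mean is continuous and piecewise linear. Each slope is the average of $\Delta_j^k$ over some $m$ agents of $P$. By convexity,
$$|z_t(P)_j-z_{t-1}(P)_j|^p\le\frac1m\sum_{k\in P}|\Delta_j^k|^p .$$
Take the $\ell_{2/p}$ norm over $j$. Since $2/p\ge1$, the triangle inequality gives (iii). ∎

Since $(n-m)/m=\kappa^*$, part (i) with $P=\mathcal H$ shows that, for window $m$,
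$$\|y-\bar x_t\|\le\sqrt{\kappa^*}\,\sigma_t\quad(y\in\mathcal B_t),\qquad D_t\le2\sqrt{\kappa^*}\,\sigma_t. \tag{6}$$

**Proof of (c).** The output is a convex combination of points of $\mathcal B_t$, so (6) gives accuracy.

Let $\mathbb E_{\tau,L}$ denote averaging over $P$ with weights proportional to $e^{-L(P)/\tau}$. Define
$$\Phi_\tau(L)=-\tau\ln\Big(e^{-\Lambda}\sum_Pe^{-L(P)/\tau}\Big),\qquad \Phi_0(L)=\min_PL(P).$$
By the power-mean inequality, $\Phi_\tau(L)$ is nondecreasing in $\tau$. Also $\Phi_\tau(L)\le L(\mathcal H)+\tau\Lambda$.

We split each update at $\nu_t=\mathbb E_{\tau_t,L_{t-1}}z_{t-1}$. If $R_{t-1}=0$, all $z_{t-1}(P)$ coincide, and we take $\nu_t=\mu_{t-1}$.

*Step 1: changing the temperature.* Suppose $R_{t-1}>0$. Abbreviate $L=L_{t-1}$, $z=z_{t-1}$ and $\mathbb E=\mathbb E_{\tau,L}$. Then
$$\frac{d}{d\tau}\mathbb Ez=\tau^{-2}\,\mathbb E\big[(L-\min L)(z-\mathbb Ez)\big].$$
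We have $\|z-\mathbb Ez\|\le R_{t-1}$. Moreover, $\mathbb E(L-\min L)/\tau$ equals the entropy of the weights minus $\ln\sum_Pe^{-(L(P)-\min L)/\tau}$, so it is at most $\Lambda$. The derivative thus has norm at most $\Lambda R_{t-1}/\tau$. Integrating,
$$\|\nu_t-\mu_{t-1}\|\le p\Lambda R_{t-1}\ln\frac{R_t}{R_{t-1}}\le p\Lambda(R_t-R_{t-1}). \tag{7}$$
The final bound also holds when $R_{t-1}=0$.

*Step 2: changing the reports.* Let $\delta_t=\Phi_{\tau_t}(L_t)-\Phi_{\tau_t}(L_{t-1})$. Then $\delta_t\ge\min_P\ell_t(P)\ge0$. We claim that
$$\|\mu_t-\nu_t\|\le(1+\eta)\delta_t^{1/p}. \tag{8}$$

First suppose $\delta_t\ge\tau_t$, so that $2R_t\le\eta\delta_t^{1/p}$. Choose $P$ minimizing $\ell_t$. Since $\mu_t\in\mathcal B_t$ and $\nu_t\in\mathcal B_{t-1}$, Lemma 2 gives
$$\|\mu_t-\nu_t\|\le D_t+\ell_t(P)^{1/p}+D_{t-1}\le\delta_t^{1/p}+2R_t ,$$
which implies (8).

Now suppose $\delta_t<\tau_t$. For $\theta\in[0,1]$, put $z^\theta=(1-\theta)z_{t-1}+\theta z_t$ and $\mathbb E_\theta=\mathbb E_{\tau_t,L_{t-1}+\theta\ell_t}$. Then $\int_0^1\mathbb E_\theta\ell_t\,d\theta=\delta_t$, and
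$$\frac d{d\theta}\mathbb E_\theta z^\theta=\mathbb E_\theta(z_t-z_{t-1})-\tau_t^{-1}\,\mathbb E_\theta\big[\ell_t\,(z^\theta-\mathbb E_\theta z^\theta)\big].$$
The points $z^\theta(P)$ have diameter at most $R_t$. Integrating and using Lemma 2(iii) with Jensen's inequality,
$$\|\mu_t-\nu_t\|\le\delta_t^{1/p}+R_t\frac{\delta_t}{\tau_t}\le\delta_t^{1/p}+R_t\Big(\frac{\delta_t}{\tau_t}\Big)^{1/p}=\Big(1+\frac\eta2\Big)\delta_t^{1/p}.$$
This proves (8).

*Step 3: summing.* The temperatures are nondecreasing and $L_1=0$, so
$$\sum_{t=2}^T\delta_t\le\Phi_{\tau_T}(L_T)\le L_T(\mathcal H)+\tau_T\Lambda=\Gamma^*V_T+\tau_T\Lambda .$$
Apply Minkowski's inequality over time to (7) and (8):
$$M_T^{1/p}\le(1+\eta)\Big((\Gamma^*V_T)^{1/p}+\frac{2R_T\Lambda^{1/p}}{\eta}\Big)+p\Lambda R_T .$$
Here $\Lambda\ge\ln4>1$, $\eta\le1$ and $p\le2$. The terms containing $R_T$ therefore total at most $6\Lambda R_T/\eta$, and (6) gives (3).

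For every $\varepsilon>0$ there is $C_\varepsilon$ with $(a+b)^p\le(1+\varepsilon)a^p+C_\varepsilon b^p$ for all $a,b\ge0$. Small $\eta$ and $\varepsilon$ give any gain above $\Gamma^*$. ∎

**Proof of (a) and (b).** Every transcript is consistent with every choice of benign set. Thus (1) must hold for *every* set of $n$ agents. In particular, if $n$ reports coincide, the output equals them. The executions below lie on one coordinate axis and have $\bar\sigma_T\le1$.

*Threshold.* If $K\le2f$, there can be $n$ reports at $0$ and $n$ at $1$, so no rule is accurate.

If $2f<K\le3f$, split the benign agents into two groups of size at least $K-2f$, fixed at $0$ and $1$. The attackers report $t\bmod2$. At least $n$ reports then equal $t\bmod2$, so $M_T=T-1$ while $V_T=0$.

*Gain.* Let $K>3f$. Fix $f$ benign agents at $0$ and $f$ at $1$. The other $m$ benign agents and all attackers report $t\bmod2$. Since $m+2f=n$, the output is $t\bmod2$. Hence $M_T=T-1$ and $V_T=(T-1)m/n$, which forces $\Gamma\ge\Gamma^*$.

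*Coefficient.* Suppose $\kappa<\kappa^*$. Fix $m$ benign agents at $0$, $f$ at $1$ and $f$ at $-1$. The attackers report $s_t=(-1)^t$.

The $n$ reports at $0$ or $s_t$ have mean $\beta s_t$ and variance $\beta(1-\beta)$, where $\beta=2f/n$. Since $\kappa^*=\beta/(1-\beta)$, accuracy for this set forces the output's coordinate on the axis to satisfy
$$s_t\mu_t\ge\beta\big(1-\sqrt{\kappa/\kappa^*}\big)>0 .$$
So $M_T$ grows linearly while $V_T=0$. ∎

## Appendix B. Proof of Theorem 2

Suppose the rule has gain $\Gamma$, and work on one axis. Choose an integer $h\ge2B+1$ and put $J=Kh$. For an integer $N\ge2$, put $N_i=N^{J-i}$.

Consider $K$ roles, all starting at $0$. In *leg* $i$, role $i\bmod K$ advances by $1$ in $N_i$ equal steps while the others rest. After $J$ legs, every role is at $h$. A *trip of depth* $j$ performs legs $1,\dots,j$ and then retraces them backward. All reports stay within distance $1$ of one another.

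We start with one round of zero reports and append trips one at a time. Given the history so far, consider what the rule would do on the full outward journey. Its output would be displaced by at least $h-2B\ge1$, and hence by at least $1/J$ during some leg $j$. By convexity, that leg contributes at least
$$J^{-p}N_j^{1-p} \tag{9}$$
to $M$.

Append the trip of depth $j$. Assign the role that moves in leg $j$ to an attacker, and assign the other roles arbitrarily. Reassigning roles costs nothing, because all agents are at $0$ between trips.

The multisets through leg $j$ are those of the full journey. By anonymity, the rule incurs (9). Benign agents move only in legs $i<j$ and their reversals, so this trip increases $V$ by at most
$$2\sum_{i<j}N_i^{1-p}\le2JN^{1-p}N_j^{1-p}.$$

Fix $N$ so that $N^{p-1}\ge4\Gamma J^{p+1}$. Each trip then increases $M-\Gamma V$ by at least $\frac12J^{-p}N_1^{1-p}>0$. Since $\bar\sigma_T\le1$, sufficiently many trips contradict (2). ∎

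## Appendix C. Proofs of Theorems 3 and 4

Throughout this appendix, $p=1$.

**Lemma 3 (Anchoring).** *Suppose $0=A_1\le A_2\le\cdots$ and*
$$\|c_t-c_s\|\le r_s+r_t+A_t-A_s\qquad(s<t). \tag{10}$$
*Then Algorithm 2 satisfies $\|\mu_t-c_t\|\le\lambda r_t$ and $M_T\le\frac\lambda{\lambda-2}(A_T+r_1)$.*

*Proof.* The first claim is immediate and does not use (10). Let $t_0=1$, and let $t_1<t_2<\cdots\le T$ be the jump times. Jump $i$ has length $\|c_{t_i}-c_{t_{i-1}}\|>\lambda r_{t_i}$. Summing (10) over consecutive jump times gives
$$M_T\le A_T+r_1+2\sum_{i\ge1}r_{t_i}\le A_T+r_1+\frac2\lambda M_T .\qquad∎$$

In particular, if some path $y_t$ satisfies $\|y_t-c_t\|\le r_t$, then (10) holds with $A_t$ equal to its length up to time $t$.

**Proof of Theorem 3(a).** Take $y_t=z_t(\mathcal H)$. By Lemma 2, it lies in $\mathcal B_t$ and has length at most $\Gamma^*V_T$. By (6), both $r_t$ and $\|c_t-\bar x_t\|$ are at most $\sqrt{\kappa^*}\sigma_t$. Apply Lemma 3. ∎

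**Proof of Theorem 3(b).** Let $P_t$ be a set of $n$ agents whose empirical covariance has the smallest operator norm, say $\omega_t^2$. Let $c_t$ be its mean, and set $r_t=\sqrt{\kappa^*}\omega_t$. Note that $\omega_t^2\le\|\Sigma_t\|_{\rm op}\le\sigma_t^2$.

For $s<t$, the set $I=P_s\cap P_t\cap\mathcal H$ has at least $m$ members. By Lemma 1 in every direction, its mean is within $r_s$ of $c_s$ at time $s$, and within $r_t$ of $c_t$ at time $t$. Between these times, its mean moves by at most $\Gamma^*(V_t-V_s)$. This proves (10) with $A_t=\Gamma^*V_t$, and hence (4).

Comparing both means with the mean over $P_t\cap\mathcal H$ gives $\|c_t-\bar x_t\|\le2\sqrt{\kappa^*\|\Sigma_t\|_{\rm op}}$. Adding $\lambda r_t$ gives the accuracy bound. ∎

**Proof of Theorem 3(c).** The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [19] states that the empirical distribution function of $n$ i.i.d. real samples has uniform error above $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Apply it conditionally on the past, with $\varepsilon=q/n$. With probability at least $1-\delta$, the error is at most $q/n$ in all rounds and coordinates.

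On this event, the true and empirical benign quantile functions satisfy
$$\hat Q(u-q/n)\le Q(u)\le\hat Q(u+q/n),\qquad q/n<u<1-q/n .$$
Define each coordinate of $y_t$ as the average of $Q$ over $\big((f+q)/n,\,(f+q+m')/n\big)$. It lies between the mean of the benign order statistics $f+1,\dots,f+m'$ and the mean of those ranked $f+2q+1,\dots,n-f$. By (5), $y_t$ lies in the box with window $m'$.

For any coupling $(X,X')$ of $F_t$ and $F_{t-1}$,
$$|y_{t,j}-y_{t-1,j}|\le\frac n{m'}\int_0^1|Q_{t,j}-Q_{t-1,j}|\,du\le\frac n{m'}\,\mathbb E|X_j-X'_j| .$$
Take Euclidean norms, apply Jensen's inequality, and minimize over couplings. This gives $\|y_t-y_{t-1}\|\le(n/m')W_1(F_{t-1},F_t)$. Lemmas 2(i) and 3 finish the proof as in (a). ∎

**Proof of Theorem 4(a).** Let $c_t$ be the mean of any $n$ reports with total variance at most $\sigma^2$, and set $r_t=2\sigma\sqrt{f/(K-2f)}$. This set shares at least $K-2f$ agents with $\mathcal H$, so Lemma 1 gives $\|\bar x_t-c_t\|\le r_t$. Lemma 3 with $y_t=\bar x_t$ yields gain $\lambda/(\lambda-2)$, which tends to $1$.

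Conversely, let all agents alternate together between $0$ and $h$. Then $V_T=(T-1)h$ and $M_T\ge(T-1)(h-2\sqrt\kappa\sigma)$. Let $T\to\infty$ and then $h\to\infty$. ∎

**Proof of Theorem 4(b).** For the lower bound, let the attackers and $K-2f$ benign agents report $t\bmod2$, while the rest stay at $0$. The $n$ moving agents have zero spread at all times, so the output must follow them. Thus $M_T=T-1$ and $V_T=(T-1)(K-2f)/n$.

For the upper bound, let $\rho_t(P)$ be the largest diameter of the reports of $P$ in any round up to $t$. Select a set $P$ of size $n$ minimizing $\rho_t$, and record $\varrho=\rho_t(P)$. Keep it while $\rho_t(P)\le2\varrho$, and select again as soon as this fails. Let $c_t$ be its mean, and set $r_t=2\varrho$.

Recorded values are nondecreasing and at most $\rho_t(\mathcal H)\le2\sqrt n\,\bar\sigma_t$. Since $P$ meets $\mathcal H$, we get $\|\mu_t-\bar x_t\|\le(3+2\lambda)\rho_t(\mathcal H)$, which is the required accuracy.

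Let $y_t$ be the mean over $P\cap\mathcal H$, so that $\|y_t-c_t\|\le r_t$. Changes in the reports contribute at most $nV_T/(K-2f)$ to its length.

It remains to count changes of set. Suppose $P$ is replaced at time $t$ by $P'$, with recorded value $\varrho'$. These sets intersect, so the means over $P\cap\mathcal H$ and $P'\cap\mathcal H$ at time $t-1$ differ by at most $2\varrho+\varrho'\le3\varrho'$. Each time a given set is selected again, its recorded value more than doubles. All replacements therefore contribute at most $6\binom Kf\rho_T(\mathcal H)$. Apply Lemma 3 and let $\lambda\to\infty$. ∎

## Appendix D. Proof of Theorem 5

Accuracy follows from (6). For convergence, we view the update as a relaxed asynchronous iteration, in the spirit of [21].

Let $Z(\mu)$ be the trimmed mean of $(\mathcal T_k\mu)_{k\in\mathcal H}$. A scalar trimmed mean changes by at most the largest change among its arguments. Hence $Z$ is a $\gamma$-contraction in $\|\cdot\|_\infty$, with a fixed point $\mu^\circ$.

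By Lemma 2(ii), $Z(\mu_{t-1})\in\mathcal B_t$. So each coordinate of $\mu_t$ lies between the corresponding coordinates of $\mu_{t-1}$ and $Z(\mu_{t-1})$. It follows that $\|\mu_t-\mu^\circ\|_\infty$ is nonincreasing, and the iterates are bounded.

Write $\operatorname{osc}=\limsup-\liminf$, and let $\omega=\max_j\operatorname{osc}(\mu_{t,j})$. Contraction gives $\operatorname{osc}(Z(\mu_t)_j)\le\gamma\omega$. Fix $j$ and $\varepsilon>0$. Eventually $Z(\mu_t)_j$ stays in an interval $I$ of length at most $\gamma\omega+\varepsilon$.

From then on, if $\mu_{t,j}$ enters $I$, it remains there. If it never enters, it is monotone and converges. In either case, $\operatorname{osc}(\mu_{t,j})\le\gamma\omega+\varepsilon$. Thus $\omega\le\gamma\omega$, so $\omega=0$ and $\mu_t$ converges.

Passing to the limit in Lemma 2(i) gives $|(\mu_\infty-\bar{\mathcal T}\mu_\infty)_j|\le\sqrt{\kappa^*}s_j$. The error bound follows because $\bar{\mathcal T}$ is a $\gamma$-contraction.

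For $K\le3f$, use constant maps in the threshold construction of Appendix A. Any accurate output then alternates forever. ∎

## Appendix E. Limitation and Future Works

We do not decide whether gain exactly $\Gamma^*$ is attainable with a bounded additive term in every dimension, nor do we find the optimal gain for $p>2$. The additive term in (3) grows with $\ln\binom Kf$ and may be improvable. The rules in Theorems 3(b) and 4 search over subsets and are not claimed to be efficient. We have not measured the effect of steadiness on collision rates.
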